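# An Explicit Martingale Brenier Theorem for Arbitrary Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henry-Labordère and Touzi computed the optimal semi-static superhedge of a payoff with $c_{xyy}>0$, under structural conditions on the marginals and an integrability assumption on the hedge. We give a formula which applies to every pair of marginals in convex order and needs no smoothness. For payoffs of linear growth, the resulting hedge is always integrable and solves the pointwise dual problem. Without any growth condition, we find a necessary and sufficient condition for pointwise dual attainment, and the formula provides a solution whenever there is one. For irreducible marginals and smooth payoffs, we determine exactly when the solution is unique. The construction extends to finitely many marginals.

## 1 Introduction

Model-free superhedging, which goes back to Hobson [10], looks for the cheapest portfolio of vanilla options and forward trades that dominates a given payoff on every path. With two dates, call prices determine the laws $\mu,\nu$ of the asset prices $X,Y$. The problem is then dual to the maximization of $\mathbb E[c(X,Y)]$ over martingales with these marginals [1, 8].

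Beiglböck and Juillet [4] discovered a canonical martingale of this kind, the left-curtain coupling $\mathbb P_*$. The result that we improve is the martingale Brenier theorem of Henry-Labordère and Touzi [9]: if $c_{xyy}>0$, then $\mathbb P_*$ is optimal, there is no duality gap, and an explicit hedge solves the dual problem. Besides a growth condition on $c$, that theorem assumes that $\mu$ has no atoms, that the local maxima of $F_\nu-F_\mu$ do not accumulate from the right, and that the static parts of the hedge have integrable positive parts.

The primal half of the theorem has since been freed from these assumptions. Optimality of $\mathbb P_*$ for general marginals is proved in [2, 14], and Hobson and Norgilas [12, 13] construct $\mathbb P_*$ in full generality. On the dual side, the general results are existence theorems. Beiglböck, Nutz and Touzi [7] obtain attainment in a quasi-sure relaxation. Beiglböck, Lim and Obłój [6] give sufficient conditions for pointwise attainment, and obtain integrable solutions for compactly supported marginals. Neither gives a formula for the hedge.

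We treat the dual half for arbitrary marginals, assuming only that $c(b,\cdot)-c(a,\cdot)$ is convex for $a\le b$.

- For payoffs of linear growth, we remove the three assumptions of [9] and the smoothness of $c$, and the hedge remains explicit (Theorem 3.3).
- For payoffs of any growth, we characterize pointwise attainment (Theorem 3.4). It can fail for the variance swap as soon as the two call price curves touch at one strike.
- For irreducible marginals and smooth payoffs, we characterize uniqueness of the hedge by a condition on the marginals alone (Theorem 3.5).

Our starting point is the superhedge of an American put by Hobson and Norgilas [11, 12], which uses puts struck at the two ends of an interval filled by the left-curtain coupling. We superpose hedges of this type, and locate the intervals by the potential formula of Beiglböck, Hobson and Norgilas [3]. The converse results come from a lower bound which every optimal hedge must satisfy (Lemma 5.4).

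Section 2 reviews the left-curtain coupling. Section 3 gives the construction and the main results, and Section 4 deals with several marginals. The two-marginals results are proved in Section 5.

## 2 The Left-Curtain Coupling

Let $\mu\preceq\nu$ be probability measures on $\mathbb R$ with finite first moments, in convex order, and let $\mathcal M(\mu,\nu)$ be the set of their martingale couplings. We exclude the trivial case where $\nu$ is a Dirac mass. Let $J$ be the smallest interval with $\nu(J)=1$, with interior $J^\circ=(\ell,r)$. An endpoint belongs to $J$ exactly when it is an atom of $\nu$. The interval
$$A:=\{a\in J:\ \mu([a,\infty))>0\}$$
has full $\mu$-measure. We write $p_\eta(k):=\int(k-y)^+\eta(dy)$ and $\mu_a:=\mu|_{(-\infty,a]}$.

We use the following known results. For $\eta\le\mu$, the set $\{\theta:\eta\preceq\theta\le\nu\}$ has a least element for $\preceq$, the shadow $S^\nu(\eta)$. There is a unique $\mathbb P_*\in\mathcal M(\mu,\nu)$ such that
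$$\nu_a:=\mathbb P_*[X\le a,\ Y\in\cdot\,]=S^\nu(\mu_a)\quad\text{for all }a;$$
see [4, Lemma 4.6 and Theorem 4.18]. By [3], with $\operatorname{conv}$ denoting the convex envelope,
$$p_{S^\nu(\eta)}=p_\nu-\operatorname{conv}(p_\nu-p_\eta).\tag{2.1}$$

Our hedge is built from the open sets
$$O_a:=\{p_\nu-p_{\mu_a}>\operatorname{conv}(p_\nu-p_{\mu_a})\},\qquad O:=\{p_\nu>p_\mu\}.$$
The pair $(\mu,\nu)$ is *irreducible* if $O=J^\circ$ and $\mu(O)=1$.

Write $\mathbb P_*=\mu(dx)\pi_x(dy)$, and let $I_x$ be the interior of the convex hull of $\operatorname{supp}\pi_x$. For $\mu$-a.e. $x$, either $\pi_x=\delta_x$ or $x\in I_x$. For $b\in A$, set $\rho_b:=\mathbb P_*[X\ge b,\ Y\in\cdot\,]$, a nonzero measure. For a family of sets $(U_a)_{a\in A}$, set $U_{b-}:=\bigcup_{a\in A,\,a<b}U_a$.

**Lemma 2.1.**

(i) *$k\in O_a$ if and only if $\mu\{x\le a:k\in I_x\}>0$, and $k\in O$ if and only if $\mu\{x:k\in I_x\}>0$. Thus the sets $O_a$, $a\in A$, increase and have union $O\subset J^\circ$.*

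(ii) *$\mathbb P_*[X>a,\ Y\in O_a]=0$ for all $a$, and $I_x\subset O_x$ for $\mu$-a.e. $x$.*

(iii) *$\bigcap_{b\in A}O_{b-}=\emptyset$.*

(iv) *For $b\in A$, neither the infimum nor the supremum of $\operatorname{supp}\rho_b$ belongs to $O$.*

**Proof.** (i) By (2.1), $O_a=\{p_{\nu_a}>p_{\mu_a}\}$. Moreover
$$p_{\nu_a}(k)-p_{\mu_a}(k)=\int_{x\le a}\big(p_{\pi_x}(k)-(k-x)^+\big)\mu(dx).$$
The integrand is nonnegative, and is positive exactly when $k\in I_x$. The same computation applies with $a=\infty$.

(ii) By (2.1), $p_{\nu-\nu_a}=\operatorname{conv}(p_\nu-p_{\mu_a})$. This function is locally affine on $O_a$, so $(\nu-\nu_a)(O_a)=0$. For rationals $u<v$, let $B=\{x:[u,v]\subset I_x\}$. For $\mu$-a.e. $x\in B$ we have $\mu(B\cap(-\infty,x])>0$, and hence $[u,v]\subset O_x$ by (i).

(iii) If $\ell\in J$, then $O_{\ell-}=\emptyset$. Otherwise, suppose that $y\in O_a$ for all $a\in A$. For $a<y$ in $A$, there is $x\le a$ with $x,y\in I_x\subset O_a$. So $[a,y]\subset O_a$, and $\nu([a,y])\le\mu((-\infty,a])$ by (ii). Letting $a\downarrow\ell$ gives $\nu((\ell,y])=0$, contrary to the definition of $J$.

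(iv) Let $t$ be a finite extremity of $\operatorname{supp}\rho_b$. The open set $O_{b-}$ is $\rho_b$-null, so it does not contain $t$. Hence $t\notin I_x$ for a.e. $x<b$. For a.e. $x\ge b$, $\pi_x$ is carried by $\operatorname{supp}\rho_b$, so again $t\notin I_x$. Apply (i). ∎

By (i), mass does not cross a point $z\notin O$:
$$Y\le z\ \text{ on }\{X\le z\},\qquad Y\ge z\ \text{ on }\{X\ge z\},\qquad\mathbb P_*\text{-a.s.}\tag{2.2}$$
In particular, $O_a$ and $O$ coincide to the left of $z$ when $a\ge z$.

## 3 The Two-Marginals Problem: Main Results

### 3.1 Problem formulation

Let $\mathcal C$ be the set of convex, locally Lipschitz functions on $J$. Equivalently, these are the real functions with a subgradient at every point of $J$. For $f\in\mathcal C$, $f'$ denotes the right derivative, or the left derivative at $r$. Our standing assumption is that $c:J\times J\to\mathbb R$ is Borel and
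$$\Delta_{a,b}:=c(b,\cdot)-c(a,\cdot)\in\mathcal C\quad\text{for all }a\le b.\tag{SM}$$
This is the nonsmooth form of the martingale Spence–Mirrlees condition $c_{xyy}\ge0$. The Lipschitz requirement is automatic if convexity holds on an open interval containing $J$.

A *hedge* is a triple of Borel functions $\varphi,\psi:J\to\mathbb R\cup\{+\infty\}$ and $h:J\to\mathbb R$ such that
$$\varphi(x)+\psi(y)+h(x)(y-x)\ge c(x,y)\quad\text{for all }x,y\in J.\tag{3.1}$$
It is *exact* if equality holds $\mathbb P_*$-a.s. This corresponds to the pointwise notion of dual solution in [6, Definition 2.1].

When $c$ is bounded above by the sum of a $\mu$-integrable function of $x$ and a $\nu$-integrable function of $y$, set
$$P_2:=\sup_{\mathbb P\in\mathcal M(\mu,\nu)}\mathbb E^{\mathbb P}[c(X,Y)],\qquad D_2:=\inf\{\mu(\varphi)+\nu(\psi)\},$$
where the infimum is over hedges with $\varphi^+\in L^1(\mu)$ and $\psi^+\in L^1(\nu)$. Conditioning (3.1) on $X$ and then integrating gives $P_2\le D_2$. If such a hedge is exact, the same computation gives
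$$\mathbb E^{\mathbb P_*}[c(X,Y)]=P_2=D_2=\mu(\varphi)+\nu(\psi).\tag{3.2}$$
Conversely, if (3.2) holds with a finite value, the hedge is exact.

### 3.2 Explicit construction

For a convex $f:J\to\mathbb R$ and $u<v$, let $\sigma_{u,v}f$ be the affine function equal to $f$ at $u$ and $v$. For an open set $U\subset J^\circ$, define
$$\Pi_Uf:=f\vee\sup\{\sigma_{u,v}f:\ u<v,\ [u,v]\subset U\}.$$
This replaces $f$ by its chord on each component of $U$. It is the adjoint of the Kellerer dilation used in [5].

**Definition 3.1.** A nondecreasing family $(U_a)_{a\in A}$ of open subsets of $J^\circ$ is *admissible* if $U_a\supset O_a$ and $\mathbb P_*[X>a,\ Y\in U_a]=0$ for all $a\in A$, and $\bigcap_{b\in A}U_{b-}=\emptyset$.

The family $(O_a)$ is admissible by Lemma 2.1, and we use it unless another is specified. For $a\le b$ in $A$, define
$$\Psi_{a,b}:=\sup_{a=t_0<\dots<t_j=b}\ \sum_{i=1}^{j}\Pi_{U_{t_{i-1}}}\Delta_{t_{i-1},t_i},\qquad\Psi_{b,a}:=-\Psi_{a,b}.\tag{3.3}$$
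If $c_x$ exists and is continuous, Lemma 5.1 shows that
$$\Psi_{a,b}(y)=\int_a^b\Pi_{U_t}[c_x(t,\cdot)](y)\,dt.\tag{3.4}$$

Suppose that all the $\Psi_{a,b}$ are finite. Fix $a_0\in A$ and $m\in J^\circ$, let $Nf(y):=f(y)-f(m)-f'(m)(y-m)$, and set
$$R:=\sup_{b\in A,\ b\ge a_0}N\Psi_{a_0,b},\qquad H_x:=R-\Psi_{a_0,x}\quad(x\in A).\tag{3.5}$$
We say that *the construction converges* if all the $\Psi_{a,b}$ are finite and $R\in\mathcal C$. We then define
$$\varphi_*(x):=-H_x(x),\qquad h_*(x):=-H_x'(x),\qquad\psi_*(y):=\sup_{x\in A}\{c(x,y)+H_x(y)\},\tag{3.6}$$
with $\varphi_*=+\infty$ and $h_*=0$ on the $\mu$-null set $J\setminus A$.

**Proposition 3.2.** *If the construction converges for an admissible family, then (3.6) is an exact hedge, and $\psi_*$ is finite on $J$.*

The value $+\infty$ outside $A$ cannot be avoided. If $\mu=\delta_0$, $\nu$ is Gaussian and $c_{xyy}>0$, exactness forces $\psi-c(0,\cdot)$ to be a.e. affine. Then $\psi-c(x,\cdot)$ has no affine minorant for $x>0$.

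### 3.3 The martingale Brenier theorem for arbitrary marginals

**Theorem 3.3.** *Let $\mu\preceq\nu$ be arbitrary. Let $c:\mathbb R^2\to\mathbb R$ be Borel, with $c(b,\cdot)-c(a,\cdot)$ convex for $a\le b$. Assume that $|c(x,y)|\le w(x)+\kappa|y|$ for a constant $\kappa$ and a real-valued $w\in L^1(\mu)$. Then:*

(i) *the construction converges for $(O_a)$, $|h_*|\le4\kappa$, and $\psi_*-c(a_0,\cdot)$ is $6\kappa$-Lipschitz;*

(ii) *$\varphi_*\in L^1(\mu)$, $\psi_*\in L^1(\nu)$, the triple $(\varphi_*,\psi_*,h_*)$ satisfies (3.1), and*
$$\mathbb E^{\mathbb P_*}[c(X,Y)]=P_2=D_2=\mu(\varphi_*)+\nu(\psi_*).$$

For faster growth the construction may diverge. The next result shows that, apart from a possible enlargement of the sets $O_a$, this happens only when no solution exists.

**Theorem 3.4.** *Let $\mu\preceq\nu$ be arbitrary and let $c$ satisfy (SM). Compute $\Psi$ and $R$ from $(O_a)$. An exact hedge exists if and only if both of the following hold.*

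(E1) *$\Psi_{a,b}$ is finite on $J$ for all $a\le b$ in $A$.*

(E2) *If $O$ has a component $(\alpha,r)$, then $R$ is finite on $J$, and $R'(\alpha)>-\infty$ in case $\alpha\in J$.*

*In that case the construction converges for $(O_a)$ or for one of the enlarged families (5.3), (5.4), and so provides an exact hedge. If $(\mu,\nu)$ is irreducible, it converges for every admissible family and every $c$ satisfying (SM).*

For uniqueness, let $V_t:=J^\circ\setminus\operatorname{supp}(\nu-\nu_t)$. This is the part of $J^\circ$ where $\operatorname{conv}(p_\nu-p_{\mu_t})$ is locally affine, and it contains $O_t$.

**Theorem 3.5.** *Let $(\mu,\nu)$ be irreducible and let $c$ satisfy (SM). Assume that $c_x$ exists, is continuous on $J\times J$, and is strictly convex in $y$. The following are equivalent.*

(i) *For every exact hedge $(\varphi,\psi,h)$, there is an affine function $\theta$ such that $\psi=\psi_*+\theta$ $\nu$-a.e. and $\varphi=\varphi_*-\theta$ $\mu$-a.e.*

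(ii) *For Lebesgue-a.e. $t\in A$, every component of $V_t$ charged by $\nu$ is a component of $O_t$.*

Theorem 3.4 does not assert integrability. If $\varphi_*^+$ and $\psi_*^+$ are integrable and $P_2$ is defined, then (3.2) follows as in Section 3.1. When uniqueness holds, this integrability is also necessary for any hedge to satisfy (3.2) with a finite value.

### 3.4 Comparison with Henry-Labordère and Touzi [9]

Let $c$ be smooth, and let $T_d,T_u$ be the lower and upper maps of $\mathbb P_*$. Suppose that for $t\in[a,b]$ the component of $O_t$ containing $t$ is $(T_d(t),T_u(t))$, and that these intervals increase. Taking slopes on $(T_d(a),T_u(a))$ in the identity $H_a-H_b=\Psi_{a,b}$ gives
$$h_*(b)-h_*(a)=\int_a^b\frac{c_x(t,T_u(t))-c_x(t,T_d(t))}{T_u(t)-T_d(t)}\,dt.$$
This is the differential equation for the dynamic position in [9]. There, the hedge is obtained by inverting $T_d$ and $T_u$, integrating piece by piece, and matching constants. Formula (3.6) needs none of these steps, which is why atoms and accumulation points cause no difficulty.

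### 3.5 Comparison with the existence results of [6, 7]

With our signs, [6, Theorem 2.2] gives pointwise attainment if, after subtraction of one function of $y$, each $c(x,\cdot)$ is continuous, concave and of linear growth. Theorem 2.4 there gives integrable solutions when, in addition, the supports are compact and the data are Lipschitz.

Under the hypotheses of Theorem 3.3, the mere existence of an exact hedge can be deduced from the first of these results. Theorem 3.3 adds the formula, and integrability for unbounded supports. For irreducible marginals and payoffs with integrable bounds, existence also follows from [7, Theorem 6.2]. Theorem 3.4 replaces these sufficient conditions, within the class (SM), by a necessary and sufficient one.

### 3.6 Some examples

**Example 3.6 (Variance swap).** Let $J=A=(0,\infty)$ and $c(x,y)=\ln^2(y/x)$. Let $Z:=J\setminus O$ be the set of strikes at which the two call prices agree. Then *an exact hedge exists if and only if $Z$ is empty or accumulates at both $0$ and $\infty$.*

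If $Z$ is empty, the pair is irreducible. If $Z$ accumulates at both ends, all components of $O$ have endpoints in $J$. Then (E1) follows from (5.1) below, and (E2) is void.

For the converse, let $f=-\ln$, so that $c_x(t,\cdot)=2f/t$ up to a constant. If $Z$ has a least element $\beta$, then $\Pi_{O_t}f=+\infty$ on $(0,\beta)$ for $t\ge\beta$, and (E1) fails. Suppose that (E1) holds and $Z$ has a greatest element $\alpha$. Choose $m>\alpha$ and $a_0$ with $m\in O_{a_0}$. Let $\lambda_t$ be the affine function equal to $\Pi_{O_t}f$ near $m$. The component of $m$ in $O_t$ increases to $(\alpha,\infty)$, so $\lambda_t$ tends pointwise to the constant $f(\alpha)$. Thus $(f-\lambda_t)(\alpha/2)\to\ln2$, and (E2) fails because
$$R(\alpha/2)\ge\int_{a_0}^\infty\frac2t\,(f-\lambda_t)(\alpha/2)\,dt=\infty.$$

**Example 3.7 (Log-normal marginals).** Let $(\mu,\nu)$ be irreducible, with densities satisfying $f_\mu>f_\nu>0$ on an interval $(e_1,e_2)$ and $f_\mu<f_\nu$ a.e. elsewhere in $J$. This covers the log-normal example of [9]. Then Theorem 3.5(ii) holds.

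Indeed, let $t<\sup A$. The function $F=p_\nu-p_{\mu_t}$ is strictly concave on the possibly empty interval $B=(e_1,e_2\wedge t)$, and strictly convex on each interval of $J$ disjoint from $B$. A component $(u,v)$ of $V_t$ has endpoints in $J$, by Lemma 5.3(iii). On $[u,v]$, the envelope of $F$ is affine and touches $F$ at both ends. If it also touched at some $k\in(u,v)$, both $(u,k)$ and $(k,v)$ would meet $B$. Then $k\in B$, where contact is impossible. So $V_t=O_t$.

## 4 The $n$-Marginals Problem

Let $\mu_1\preceq\dots\preceq\mu_n$ be arbitrary, and let each $c^i$ satisfy the hypotheses of Theorem 3.3 with $w$ of linear growth. For the payoff $\sum_ic^i(x_i,x_{i+1})$ considered in [9], we add the one-period hedges. The sum dominates the payoff and equals it a.s. under the Markov concatenation of the left-curtain couplings. This gives the $n$-marginals theorem of [9] for all marginals, with no integrability assumption.

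The construction also applies to
$$c(x_1,\dots,x_n)=\sum_{i=2}^nc^i(x_1,x_i),$$
which does not split into one-period problems. Set $\mu_1^a:=\mu_1|_{(-\infty,a]}$ and $\mu_i^a:=S^{\mu_i}(\mu_{i-1}^a)$. Nutz, Stebegg and Tan [15, Theorem 1.1 and Section 6] construct a martingale law $\mathbb P_*^n$ with marginals $\mu_i$ such that
$$\mathbb P_*^n[X_1\le a,\ X_i\in\cdot\,]=\mu_i^a\quad\text{for all }a,i.$$
They prove its optimality for Spence–Mirrlees payoffs, and attainment in a quasi-sure dual problem. We obtain an explicit pointwise solution.

Take $J=\mathbb R$, $A=\{a:\mu_1([a,\infty))>0\}$ and $O_a^i:=\{p_{\mu_i^a}>p_{\mu_{i-1}^a}\}$. Start from $H^{n+1}:=0$. For $i=n,\dots,2$, let $H^i$ and $\psi_i$ be given by (3.3), (3.5) and (3.6), with the family $(O^i_a)$ and the payoff
$$\tilde c^i(a,y):=c^i(a,y)-H_a^{i+1}(y).$$
For $x_1\in A$, set $\psi_1(x_1):=-H^2_{x_1}(x_1)$ and $h_i(x_1,x_i):=-(H^{i+1}_{x_1})'(x_i)$. For $x_1\notin A$, set $\psi_1=+\infty$ and $h_i=0$.

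**Theorem 4.1.** *Each $\psi_i$ is $\mu_i$-integrable, each $h_i$ is bounded, and*
$$\sum_{i=1}^n\psi_i(x_i)+\sum_{i=1}^{n-1}h_i(x_1,x_i)(x_{i+1}-x_i)\ge c(x_1,\dots,x_n)\quad\text{on }\mathbb R^n,$$
*with equality $\mathbb P^n_*$-a.s. Hence $\mathbb P_*^n$ and this hedge are optimal, with common value $\sum_i\mu_i(\psi_i)$.*

**Proof.** Let $I$ be the interior of the convex hull of the support of the conditional law of $X_i$ given $(X_1,X_{i-1})$. Repeat the proof of Lemma 2.1(i)–(ii), using (2.1) for the shadow of $\mu^a_{i-1}$ in $\mu_i$. It shows that $k\in O^i_a$ exactly when $\mathbb P^n_*[X_1\le a,\ k\in I]>0$, that $\mathbb P^n_*[X_1>a,\ X_i\in O^i_a]=0$, and that $I\subset O^i_{X_1}$ a.s.

The increment of $\tilde c^i$ from $a$ to $b$ is that of $c^i$ plus $\Psi^{i+1}_{a,b}$. By the proof of Lemma 5.2 and backward induction, these increments and the functions $H^i_a$ are convex and uniformly Lipschitz. As in the proof of Proposition 3.2, for $x_1\in A$,
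$$\psi_i(x_i)+h_{i-1}(x_1,x_{i-1})(x_i-x_{i-1})\ge c^i(x_1,x_i)-H^{i+1}_{x_1}(x_i)+H^i_{x_1}(x_{i-1}),$$
with equality a.s. The function $\psi_i-\tilde c^i(a_0,\cdot)$ is a supremum of uniformly Lipschitz functions, and is finite at $X_i$ a.s. It is therefore Lipschitz, so $\psi_i$ is integrable for $i\ge2$. Summing over $i$ gives the stated inequality and the a.s. equality. The latter implies $\psi_1\in L^1(\mu_1)$. ∎

## 5 Proof of the Main Results

### 5.1 Construction of the hedge

A secant of a convex function lies below the function outside its two nodes. Hence $\Pi_Uf$ is convex, increases with $U$, dominates $f$, and equals $f$ outside $U$. On a component $(\alpha,\beta)$ of $U$, $\Pi_Uf(y)$ is the nondecreasing limit of $\sigma_{u,v}f(y)$ as $u\downarrow\alpha$ and $v\uparrow\beta$, with $u<y<v$. For continuous convex $f$, this has three consequences.

(P1) $\Pi_U$ is additive. On each component, $\Pi_Uf$ is affine or identically $+\infty$. It equals $\sigma_{\alpha,\beta}f$ there if $\alpha,\beta\in J$.

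(P2) If $\alpha=\ell\notin J$ and $\beta\in J$, then $\Pi_Uf$ is infinite on $(\ell,\beta)$ exactly when $f(u)/(1+|u|)\to\infty$ as $u\downarrow\ell$.

(P3) If $D\ge f$ and $D$ is affine on each component of $U$, then $D\ge\Pi_Uf$.

**Lemma 5.1.** *For an admissible family and $a\le b\le d$ in $A$, we have $\Psi_{a,d}=\Psi_{a,b}+\Psi_{b,d}$ and*
$$\Delta_{a,b}\le\Pi_{U_a}\Delta_{a,b}\le\Psi_{a,b}\le\Pi_{U_{b-}}\Delta_{a,b}.\tag{5.1}$$
*If $\Psi_{a,b}$ is finite, it belongs to $\mathcal C$ and is affine on each component of $U_a$. If $c_x$ is continuous, (3.4) holds.*

**Proof.** Since $\Pi_U$ is additive and increases with $U$, the sums in (3.3) increase under refinement and satisfy the bounds (5.1). So $\Psi_{a,b}$ is their limit along the directed set of partitions. This gives additivity, convexity, and the affine property when the limit is finite. At an endpoint belonging to $J$, $\Psi_{a,b}$ equals its minorant $\Delta_{a,b}$, and so inherits a subgradient.

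Let $c_x$ be continuous. By monotone convergence, the sum associated with a partition is $\int_a^b\Pi_{U_{\tau(t)}}[c_x(t,\cdot)]\,dt$, where $\tau(t)$ is the last partition point strictly before $t$. These sums are bounded by $\int_a^b\Pi_{U_{t-}}[c_x(t,\cdot)]\,dt$, and increase to it along dyadic partitions. For fixed $y$, the endpoints of the component of $y$ in $U_t$ are monotone in $t$. This component therefore differs from the one in $U_{t-}$ for at most countably many $t$, which gives (3.4). ∎

The increments $N\Psi_{b,d}$ are nonnegative, nonincreasing to the left of $m$, and nondecreasing to its right. So $R$ is an increasing limit and is convex. When finite, it is continuous, being lower semicontinuous. Changing $a_0$ changes $R$ by a function $\pm N\Psi_{a,b}$. If $R$ is finite, the values and slopes of $N\Psi_{a_0,b}$ at any interior point are bounded and monotone in $b$, so changing $m$ changes $R$ by an affine function. Thus neither convergence nor (E2) depends on $(a_0,m)$.

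**Proof of Proposition 3.2.** Let $\tau_b$ be the tangent of $\Psi_{a_0,b}$ at $m$. As $b$ increases through $A$,
$$H_x=\lim_b\,(\Psi_{x,b}-\tau_b).\tag{5.2}$$
So $H_x$ is convex, and affine on each component of $U_x$. It is locally Lipschitz by (3.5). For $a\le x$ in $A$,
$$[c(a,y)+H_a(y)]-[c(x,y)+H_x(y)]=\Psi_{a,x}(y)-\Delta_{a,x}(y).$$
By (5.1), this is nonnegative, and vanishes if $y\notin U_{x-}$. Therefore
$$\psi_*(y)=c(x,y)+H_x(y)\quad\text{whenever }y\notin U_{x-}.$$
Admissibility now shows that $\psi_*$ is finite. The function $c(x,y)+H_x(y)$ is monotone in $x$, so $\psi_*$ is Borel and $H_x(y)$ is Borel in $x$. Being continuous in $y$, $H_x(y)$ is jointly Borel. Hence $\varphi_*$ and $h_*$ are Borel.

For $x\in A$ and $y\in J$,
$$\psi_*(y)-c(x,y)\ \ge\ H_x(y)\ \ge\ H_x(x)+H'_x(x)(y-x),$$
which is (3.1). Admissibility, applied at rational $a$, gives $Y\notin U_{X-}$ a.s. So the first inequality is a.s. an equality. Almost surely, either $Y=X$, or $X\in I_X\subset U_X$ and $Y\in\overline{I_X}\cap J$. In the latter case $H_X$ is affine on $\overline{I_X}\cap J$, by continuity. So the second inequality is also a.s. an equality. ∎

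### 5.2 Proof of Theorem 3.3

**Lemma 5.2.** *If all the $\Delta_{a,b}$ are $K$-Lipschitz, the construction converges, each $\Psi_{a,b}$ is $K$-Lipschitz, and each $H_x$ is $2K$-Lipschitz.*

**Proof.** For a convex Lipschitz $f$, let $s^-(f)$ and $s^+(f)$ be the limits of $f'$ at $\ell$ and $r$. Both are additive in $f$. The function $\Pi_Uf$ is a supremum of functions with difference quotients in $[s^-(f),s^+(f)]$. If it is finite at one point, it is finite everywhere and has difference quotients in the same range.

Since $\rho_b\ne0$ and $\rho_b(U_{b-})=0$, there is $y_0\in J\setminus U_{b-}$. Every sum in (3.3) equals $\Delta_{a,b}(y_0)$ at $y_0$. Its difference quotients lie in $[s^-(\Delta_{a,b}),s^+(\Delta_{a,b})]\subset[-K,K]$. Hence $\Psi_{a,b}$ is finite and $K$-Lipschitz. The functions $N\Psi_{a_0,b}$ are $2K$-Lipschitz and vanish at $m$, so $R\in\mathcal C$. The bound on $H_x$ follows from (5.2). ∎

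Under the hypotheses of Theorem 3.3, $\Delta_{a,b}$ is convex on $\mathbb R$ and $|\Delta_{a,b}(y)|\le w(a)+w(b)+2\kappa|y|$. It is therefore $2\kappa$-Lipschitz. Lemma 5.2 gives convergence and $|h_*|\le4\kappa$. By (3.6), $\psi_*-c(a_0,\cdot)$ is a finite-valued supremum of $6\kappa$-Lipschitz functions. This proves (i) and shows that $\psi_*\in L^1(\nu)$.

By Proposition 3.2, (3.1) is a $\mathbb P_*$-a.s. equality. All its terms other than $\varphi_*(X)$ are integrable, so $\varphi_*\in L^1(\mu)$, and (3.2) applies. ∎

### 5.3 Proof of Theorem 3.4: sufficiency

Call a family *exhausting* if, for every $[u,v]\subset J$, there is $a\in A$ with $(u,v)\subset U_a$.

**Lemma 5.3.**

(i) *If an admissible family is exhausting and all its $\Psi_{a,b}$ are finite, the construction converges.*

(ii) *If $O=J^\circ$, and $\mathbb P_*[Y=e\ne X]>0$ for each endpoint $e$ belonging to $J$, then $(O_a)$ is exhausting.*

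(iii) *Let $(\mu,\nu)$ be irreducible and $b\in A$. Then $\operatorname{supp}\rho_b$ has infimum $\ell$ and supremum $r$, and every $\rho_b$-null open interval in $J^\circ$ has both endpoints in $J$. The construction converges for every admissible family.*

**Proof.** (i) Let $u<m<v$ in $J$, and choose $a\ge a_0$ with $(u,v)\subset U_a$. Then $N\Psi_{a,b}=0$ on $[u,v]$ for all $b\ge a$. So $R=N\Psi_{a_0,a}$ on $[u,v]$, and $R$ is Lipschitz there.

(ii) A compact subset of $J^\circ$ lies in some $O_a$, by Lemma 2.1(i). An endpoint $e\in J$ is, by hypothesis, an endpoint of a nonempty interval $I_x\subset O_x$ with $x\in A$. These two facts give the claim.

(iii) Since $X\in J^\circ$ a.s., $\rho_b$ is not concentrated at one endpoint of $J$. The first claim thus follows from Lemma 2.1(iv). If $\rho_b((\ell,v))=0$ for some $v>\ell$, then $\ell$ must be an atom of $\rho_b$, so $\ell\in J$. The same holds at $r$. Since $\rho_b(U_{b-})=0$, (P1) and (5.1) show that $\Psi_{a,b}$ is finite. Conclude by (ii) and (i). ∎

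This proves the last assertion of the theorem. Now assume (E1) and (E2). If $A$ has a greatest element $b$, then $R=N\Psi_{a_0,b}\in\mathcal C$ and we are done.

Suppose that $A$ has no greatest element. If $r\in J$, then $\mu(\{r\})=0<\nu(\{r\})$. So $r$ is an endpoint of a nonempty $I_x\subset O_x$ for some $x\in A$. In particular, $O$ then has a component $(\alpha,r)$.

*Case 1: $O$ has a component $(\alpha,r)$.* By (E2), $R$ is finite, hence locally Lipschitz on $J^\circ$. If $r\in J$, take $x$ as above. Then $R-N\Psi_{a_0,x\vee a_0}$ is affine near $r$, so $R$ is Lipschitz near $r$. If $\ell\in J$ and $\alpha=\ell$, then $R$ is Lipschitz near $\ell$ by (E2).

There remains the case $\ell\in J$, $\alpha>\ell$. Take $a_0=\alpha$, $m>\alpha$, and
$$U_a:=O_a\ \ (a<\alpha),\qquad U_a:=O_a\cup(\ell,\alpha)\ \ (a\ge\alpha).\tag{5.3}$$
This family is admissible by (2.2). It leaves $\Psi_{a,b}$ unchanged for $a\le b\le\alpha$. For $\alpha\le a\le b$, it replaces $\Psi_{a,b}$ by its chord on $[\ell,\alpha]$ and changes nothing elsewhere. The same then holds for $R$, so the new $R$ belongs to $\mathcal C$.

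*Case 2: $O$ has no such component.* Then $r\notin J$. Choose increasing intervals $[\lambda_n,z_n]$ with union $J$, where $z_n\in J^\circ\setminus O$ increases strictly. By (2.2), $z_n\in A$, and the family
$$U_a:=O_a\ \ (a<z_1),\qquad U_a:=O_a\cup(\lambda_n,z_n)\ \ (z_n\le a<z_{n+1})\tag{5.4}$$
is admissible. It is exhausting. By additivity and Lemma 5.3(i), it suffices to show that the new $\Psi_{z_n,z_{n+1}}$ is finite.

This function is unchanged on $[z_n,r)$. To the left of $z_n$, the sets $U_a$ do not depend on $a\in[z_n,z_{n+1})$, so there it equals $\Pi_{U_{z_n}}\Delta_{z_n,z_{n+1}}$. By (P1), it can be infinite only on a component with left endpoint $\ell\notin J$. In that case $\lambda_n>\ell$, so $O_{z_n}$ also has a component with left endpoint $\ell$. By (P2), $\Pi_{O_{z_n}}\Delta_{z_n,z_{n+1}}$ would be infinite on that component, contradicting (E1) and (5.1). ∎

### 5.4 Proof of Theorem 3.4: necessity

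Let $(\varphi,\psi,h)$ be an exact hedge. Let $\Gamma_x$ be the set of $y$ for which (3.1) is an equality. Let $G$ be the set of $x\in A$ such that $\pi_x$ has mean $x$ and $\pi_x(\Gamma_x)=1$, so that $\mu(G)=1$. Define
$$g_a:=\psi-c(a,\cdot)\quad(a\in A),\qquad L_x(y):=-\varphi(x)-h(x)(y-x)\quad(x\in G).$$
For $x\in G$ we have $g_x\ge L_x$, with equality on $\Gamma_x$.

As in [6, 7], we pass to convex envelopes. Let $E_a$ be the supremum of the affine minorants of $g_a$ on $J$. Such minorants exist, because $g_a=g_x+\Delta_{a,x}$ for some $x\ge a$ in $G$. Since $\psi$ is finite $\nu$-a.e., the convex hull of $\{g_a<\infty\}$ is $J$. Hence $E_a$ is finite, and it is the largest continuous convex minorant of $g_a$. In particular,
$$E_a\ge E_b+\Delta_{a,b}\quad\text{for }a\le b.\tag{5.5}$$

**Lemma 5.4.** *Each $E_a$ is affine on the components of $O_a$, and $E_a-E_b\ge\Psi_{a,b}$ on $J$ for $a\le b$ in $A$.*

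**Proof.** We first show that if $E_a$ is affine on $[u,v]$, then so is $E_b$ for $b\ge a$. Let $F=E_b\vee\sigma_{u,v}E_b$. The convex function $F+\Delta_{a,b}$ is at most $E_a$ at $u$ and $v$, by (5.5), and hence on $[u,v]$. Outside $[u,v]$ we have $F=E_b$. Thus $F\le E_a-\Delta_{a,b}\le g_b$ on $J$, which forces $F=E_b$.

Let $k\in O_a$. By Lemma 2.1(i), there are $x\le a$ in $G$ and $u,v\in\Gamma_x$ with $u<k<v$. Then $E_x=L_x$ on $[u,v]$, so $E_b$ is affine near $k$ for every $b\ge a$. Consequently $E_a$ and $E_a-E_b$ are affine on each component of $O_a$. By (5.5) and (P3), $E_a-E_b\ge\Pi_{O_a}\Delta_{a,b}$. Sum this inequality along a partition and take the supremum. ∎

The lemma gives (E1). To prove (E2), let $(\alpha,r)$ be a component of $O$. We may assume that $A$ has no greatest element, since otherwise $R\in\mathcal C$ by (E1). Then $X<r$ a.s. If $\alpha=\ell$, and either $\ell\notin J$ or $\mathbb P_*[Y=\ell\ne X]>0$, Lemma 5.3(i)–(ii) gives $R\in\mathcal C$. Write $E:=E_\alpha$ in the two remaining cases:

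- $\alpha>\ell$. Let $s_0$ be the left derivative of $E$ at $\alpha$.
- $\alpha=\ell\in J$ and $\mathbb P_*[Y=\ell\ne X]=0$. Then $\mu(\{\ell\})>0$, so $\ell\in G$ and $\ell\in\Gamma_\ell$. Let $s_0$ be the slope of $L_\ell$.

In both cases $s_0$ is a subgradient of $E$ at $\alpha$, and every subgradient of $E$ at a point of $[\alpha,r)\cap J^\circ$ is at least $s_0$. Moreover, $Y\ge\alpha$ and $Y\ne\ell$ a.s. on $\{X>\alpha\}$.

Take $a_0=\alpha$ and $\alpha<m<m'<r$. Fix $y\in(\alpha,m]$ and $a>\alpha$ in $A$. By Lemma 2.1(iv), $\inf\operatorname{supp}\rho_a=\alpha$. Hence there are $b\ge a$ in $G$ and $z\in\Gamma_b\cap[\alpha,y)\cap J^\circ$. Consider the convex function
$$W:=\Psi_{\alpha,b}+L_b.$$
Lemma 5.4 gives $W\le E-E_b+L_b\le E$. On the other hand,
$$W(z)\ge\Delta_{\alpha,b}(z)+g_b(z)=g_\alpha(z)\ge E(z).$$
So $W$ touches $E$ from below at $z$, and $W'(z)\ge s_0$. It follows that $W(m)\ge w_0:=E(\alpha)+s_0(m-\alpha)$, and that
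$$s_0\le W'(y)\le W'(m)\le s_1:=\frac{E(m')-w_0}{m'-m}.$$
Since $N\Psi_{\alpha,b}=NW$, we obtain
$$N\Psi_{\alpha,b}\le E-w_0+(|s_0|+|s_1|)\,|\cdot-m|,\qquad(N\Psi_{\alpha,b})'(y)\ge s_0-s_1.$$
Both bounds also hold with $a$ in place of $b$, because $N\Psi_{a,b}\ge0$ and $(N\Psi_{a,b})'(y)\le0$. They do not depend on $a$ or $y$. Therefore $R$ is finite on $J$ and $(s_1-s_0)$-Lipschitz on $[\alpha,m]$. This is (E2). ∎

### 5.5 Proof of Theorem 3.5

Let $\Sigma:=J\cap\operatorname{supp}\nu$.

**(ii) implies (i).** Take an exact hedge and keep the notation of Section 5.4. Let $a<b$ in $A$, $D:=E_a-E_b$, and $V'_b:=J^\circ\setminus\operatorname{supp}\rho_b$. We first prove the upper bound
$$D\le\Pi_{V'_b}\Delta_{a,b}.\tag{5.6}$$
For $x\ge b$ in $G$, we have on $\Gamma_x$
$$g_a\ge E_a\ge E_b+\Delta_{a,b}\ge L_x+\Delta_{a,x}=g_a.$$
By continuity, $D=\Delta_{a,b}$ on $J\cap\operatorname{supp}\rho_b$. By Lemma 5.3(iii), this set is $J\setminus V'_b$, and it contains the endpoints of each component $(u,v)$ of $V'_b$.

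On $[u,v]$, let $F=D-\sigma_{u,v}\Delta_{a,b}$, which vanishes at $u$ and $v$. Since $E_b\le E_a-\Delta_{a,b}\le g_b$, the function $E_b$ is the convex envelope of the continuous function $E_a-\Delta_{a,b}$. Where $F>0$, it lies strictly below that function, and so is locally affine. Thus $F$ is convex on each component of $\{F>0\}$ and vanishes at its ends. Hence $\{F>0\}$ is empty, and (5.6) follows.

Summing (5.6) along a partition of $[a,b]$ gives
$$D(y)\le\sum_i\int_{t_{i-1}}^{t_i}\Pi_{V'_{t_i}}[c_x(t,\cdot)](y)\,dt.$$
We have $V_t\subset V'_{t'}\subset V_{t'}$ for $t<t'$. The nearest points of $J\setminus V'_t$ on either side of $y$ are monotone in $t$, and stay in a compact subset of $J$ for $t\le b$. As the mesh tends to zero, the integrands therefore converge boundedly to $\Pi_{V_t}[c_x(t,\cdot)](y)$, except for countably many $t$. For $y\in\Sigma$, condition (ii) allows us to replace $V_t$ by $O_t$ for a.e. $t$. Together with (3.4) and Lemma 5.4, this yields
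$$E_a-E_b=\Psi_{a,b}=H_a-H_b\quad\text{on }\Sigma.$$

So the restriction of $E_a-H_a$ to $\Sigma$ does not depend on $a$. The family $(O_a)$ is exhausting, and $E_a-H_a$ is continuous and affine on each component of $O_a$. Hence this restriction agrees with an affine function $\theta$. Almost surely,
$$\psi(Y)=c(X,Y)+E_X(Y)=c(X,Y)+H_X(Y)+\theta(Y)=\psi_*(Y)+\theta(Y).$$
Subtracting the two a.s. equalities in (3.1) and conditioning on $X$ gives $\varphi=\varphi_*-\theta$ $\mu$-a.e.

**(i) implies (ii).** Suppose that (ii) fails. Every open interval charged by $\nu$ meets a fixed countable dense subset of $\Sigma$. So there are $y\in\Sigma$ and $a<b$ in $A$ such that, for a set of $t\in(a,b)$ of positive measure, the component of $y$ in $V_t$ strictly contains its possibly empty component in $O_t$.

Set $U_t=O_t$ for $t<a$ and $U_t=V_t$ for $t\ge a$. This family is admissible. By Lemma 5.3(iii), it yields a second exact hedge, whose ingredients we mark with a tilde. By (3.4) and strict convexity,
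$$\tilde\Psi_{a,b}(y)>\Psi_{a,b}(y).$$
The two families agree before $a$, so $\tilde\psi_*-\psi_*=\tilde H_a-H_a$, a continuous function. If (i) held, it would equal an affine function $\theta$ on $\Sigma$. The function $F:=\tilde H_b-H_b-\theta$ would then satisfy
$$F=\Psi_{a,b}-\tilde\Psi_{a,b}\quad\text{on }\Sigma.$$

Let $(u,v)$ be the component of $y$ in $U_{b-}$. Its endpoints belong to $J$ by Lemma 5.3(iii), and hence to $\Sigma$, because $U_{b-}\supset J^\circ\setminus\Sigma$. By (5.1), $F(u)=F(v)=0$, whereas $F(y)<0$. But $F$ is concave on $[u,v]$, since $\tilde H_b$ is affine there. This is a contradiction. ∎
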